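# Hierarchical Universal Coding Without Exceptional Classes, and the Exact Price of an Unknown Markov Order

Claude

*Autonomous unpublished manuscript*

**Abstract—** Feder and Merhav showed that no code is much better than a two-stage mixture for most sources of most classes in a hierarchy. When the classes can be distinguished, they identified the best redundancy as the capacity of the active class plus a code length for its index. We prove converses that hold in every class, with one weight vector determined by the code. The explicit converse contains theirs and has an exponentially weaker hypothesis: for $M$ equally weighted classes, the probability of misidentifying the class need only be $o(1/\ln M)$, instead of $o(1/M)$. This rate cannot be relaxed.

We then verify the hypothesis for Markov sources over $A$ letters, for nearly all orders up to $2\log_A n$. On these orders the attainable excess redundancies are characterized by Kraft's inequality. It follows that the minimax price of not knowing the order, taken over all orders, is $\ln(2\log_A n)+o(1)$ nats.

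**Index Terms—** Universal coding, redundancy–capacity theorem, mixtures, Kraft inequality, Markov order, repeated substrings.

## I. Introduction

When a source is known only to lie in a given class, the least redundancy that a code can guarantee is the capacity of the channel from the parameter to the data [3], [4]. Rissanen [5], for parametric classes, and Merhav and Feder [2], for general ones, showed that most sources in the class incur essentially this much.

Often the class is itself unknown. Given classes $\Lambda_i$ with capacities $C_i$, one may mix within each class and then mix the classes with weights $\pi_i$, as in Ryabko's twice-universal code [6] and context-tree weighting [7]. With optimal inner mixtures, the redundancy in $\Lambda_i$ is at most

$$C_i+\ln(1/\pi_i). \tag{1}$$

Feder and Merhav [1] proved that a two-stage mixture is essentially optimal for most sources of most classes. They also proved that (1) is a lower bound in this sense if $i$ can be estimated reliably. Fogel and Feder [8] later formulated min-max criteria for the excess over the individual classes. To our knowledge, [1] remains the strongest general converse for most sources.

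That converse has three limitations. The exceptional classes may form the entire tail of the hierarchy. The error probability of the estimator must be small compared with $\pi_i$. Finally, this probability is measured under capacity-achieving priors, which are rarely known.

We remove the first limitation by attaching a weight vector to each code, and we weaken the second requirement to its sharp form. These steps are short. Most of our work concerns the third difficulty, in the hierarchy that motivated [1]: Markov sources of unknown order $k$ over $A$ letters.

The Markov capacities have been studied for fixed order [9], [10] and for large state spaces [11]. The theory of order estimation [12], [13] works with orders up to about $\log_A n$, beyond which the Bayesian information criterion never selects [14, Prop. 4]. We show that, under capacity-achieving priors, orders remain distinguishable up to about $2\log_A n$. In the upper half of this range, a sample reveals its order by having too *few* repeated $k$-blocks. Writing $R(Q,\theta)$ for the redundancy of a code $Q$, we obtain

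$$\min_Q\ \max_{0\le k<n}\ \max_{\theta\in\Lambda_k}\,[R(Q,\theta)-C_k]=\ln(2\log_A n)+o(1). \tag{2}$$

For binary sources this is $\log_2\log_2 n+1+o(1)$ bits. The upper bound in (2) is an easy mixture argument, and the contribution is the converse.

Section II fixes notation and recalls the results of [1]. Section III treats arbitrary hierarchies, and Section IV gives the explicit converse. Section V states the results for Markov sources, and Section VI constructs the order estimator. Four lemmas are proved in the appendices.

## II. Background

Strings $\boldsymbol x=x_1^n$ are over an alphabet $\mathcal X$ of size $A\ge2$. Information is measured in nats and is not divided by $n$. As in [1], integer length constraints are ignored. A code with length function $L$ is thus a positive function $Q=e^{-L}$ with $\sum Q(\boldsymbol x)\le1$, and its redundancy for the source $P_\theta$ is $R(Q,\theta)=D(P_\theta\|Q)$. We use the same notation for probability mass functions (PMFs) with zeros.

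A prior $w_i$ on $\Lambda_i$ gives a mixture $P_i$, and we put $P_\pi=\sum_i\pi_iP_i$. Whenever capacities are used, we assume that each class has a capacity-achieving prior $w_i^*$, as is true for a closed set of PMFs. Its mixture $P_i^*$ satisfies [4]

$$R(P_i^*,\theta)\le C_i\quad(\theta\in\Lambda_i),\qquad\text{with equality } w_i^*\text{-almost everywhere.} \tag{3}$$

Define the *overhead* of $Q$ in class $i$ by $r_i(Q)=\sup_{\theta\in\Lambda_i}R(Q,\theta)-C_i$. Averaging the redundancy over $w_i^*$ gives

$$D(P_i^*\|Q)\le r_i(Q). \tag{4}$$

We shall use two standard inequalities for PMFs $P$ and $G$:

$$G(S)\le e^{-y}\ \Longrightarrow\ P(S)\le\frac{D(P\|G)+\ln2}{y}\quad(y>0), \tag{5}$$

$$E_Pf\le D(P\|G)+\ln E_Ge^{f}. \tag{6}$$

For an estimator $g$ of the class and a positive probability vector $\pi$, let

$$\epsilon_i=P_i^*\{g\ne i\},\qquad\bar\epsilon=\sum_i\pi_i\epsilon_i,\qquad\kappa_i=h(\epsilon_i)+\epsilon_i\ln\frac1{\pi_i},$$

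where $h$ is the binary entropy. We assume that all $\epsilon_i<1$. The results to be improved are as follows.

**Theorem 1** [1, Theorems 3 and 4]**:** Fix $\pi$, a code $Q$, and $\lambda,\Delta>0$. Each of the following bounds holds for all $i$ outside a set of $\pi$-weight at most $e^{-\lambda}$:

$$w_i\{\theta:R(Q,\theta)<R(P_\pi,\theta)-2\lambda\}\le e^{-\lambda}, \tag{7}$$

$$w_i^*\Big\{\theta:R(Q,\theta)<C_i+\ln\frac1{\pi_i}-\Delta-3\lambda\Big\}\le2e^{-\lambda}+\frac{\kappa_i+(1-\epsilon_i)\ln(1+\bar\epsilon/\pi_i)}{\Delta}. \tag{8}$$

The numerator in (8) is a rearrangement of [1, eq. (35)]. To see the effect of the exceptional classes, take $\pi_i=1/(i(i+1))$. Every $i\ge e^\lambda$ may then be exceptional. For the remaining $i$, the threshold in (8) is below $C_i$ whenever $2e^{-\lambda}<1$.

## III. Two-Stage Mixtures Are Optimal in Every Class

No fixed $\pi$ can be optimal in every class: if the classes have disjoint supports, $P_i$ gains $\ln(1/\pi_i)$ over $P_\pi$ in $\Lambda_i$. Once the weights are matched to the competing code, however, the exceptional classes disappear.

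**Theorem 2:** Let finitely many classes and arbitrary priors $w_i$ be given. For every code $Q$ there is a probability vector $q$ such that, for every $i$ and every $\lambda>0$,

$$w_i\{\theta:R(Q,\theta)<R(P_q,\theta)-\lambda\}\le e^{-\lambda}.$$

The inner priors are prescribed, and only the outer weights depend on $Q$. For singleton classes this reduces to the domination of codes by mixtures in [2, eq. (17)]. The proof combines the argument of [1], which extends one of Barron [15], with the optimality condition of the log-optimal portfolio [16], also known as the reverse information projection [17].

*Proof:* For any $f\ge0$, Jensen's and Markov's inequalities give

$$w_i\{\theta:E_\theta\ln f>\lambda\}\le w_i\{\theta:E_\theta f>e^\lambda\}\le e^{-\lambda}E_{P_i}f. \tag{9}$$

Let $S$ be the union of the supports of the $P_i$, and let $q$ maximize $\sum_{\boldsymbol x\in S}Q(\boldsymbol x)\ln P_q(\boldsymbol x)$. Then $P_q>0$ on $S$. The derivative toward the $i$th vertex of the simplex is nonpositive, so

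$$\sum_{\boldsymbol x\in S}P_i(\boldsymbol x)\frac{Q(\boldsymbol x)}{P_q(\boldsymbol x)}\le Q(S)\le1\qquad\text{for every }i.$$

Apply (9) with $f=Q/P_q$ on $S$. For $w_i$-almost every $\theta$, we have $E_\theta\ln f=R(P_q,\theta)-R(Q,\theta)$. □

For countably many classes, maximize over the closed convex hull of the $P_i$ and approximate the maximizer by a finite mixture. This gives the bound $(1+\delta)e^{-\lambda}$ for any prescribed $\delta>0$.

## IV. A Kraft Inequality for Distinguishable Classes

We now make the bound explicit. The number of classes may be finite or countable.

**Theorem 3:** Fix $g$ and $\pi$. For every code $Q$ there are numbers $q_i>0$ with $\sum_iq_i\le1+\bar\epsilon$ such that, for every $i$ and all $\lambda,\Delta>0$,

$$w_i^*\Big\{\theta:R(Q,\theta)<C_i+\ln\frac1{q_i}-\Delta-\lambda\Big\}\le e^{-\lambda}+\frac{\kappa_i}{\Delta}. \tag{10}$$

Moreover,

$$\sum_ie^{-r_i(Q)-\kappa_i}\le1+\bar\epsilon. \tag{11}$$

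*Proof:* Let $\phi_i(\boldsymbol x)$ equal $1-\epsilon_i$ if $g(\boldsymbol x)=i$, and $\epsilon_i\pi_i$ otherwise. Put $q_i=\sum_{\boldsymbol x}Q(\boldsymbol x)\phi_i(\boldsymbol x)>0$. Since $\sum_i\phi_i\le1+\bar\epsilon$, also $\sum_iq_i\le1+\bar\epsilon$.

The function $\xi_i(\theta)=-E_\theta\ln\phi_i$ is nonnegative, and its mean under $w_i^*$ is $\kappa_i$. On the support of $P_i^*$, let $f=Q\phi_i/(q_iP_i^*)$. Then $E_{P_i^*}f\le1$, and by (3), almost everywhere,

$$E_\theta\ln f=C_i+\ln(1/q_i)-\xi_i(\theta)-R(Q,\theta). \tag{12}$$

By (9), this exceeds $\lambda$ on a set of measure at most $e^{-\lambda}$. Also, $\xi_i>\Delta$ on a set of measure at most $\kappa_i/\Delta$. This proves (10).

By Jensen's inequality the mean of (12) is nonpositive. Hence $r_i(Q)+\kappa_i\ge\ln(1/q_i)$, which gives (11). □

Theorem 3 contains (8). That bound is empty unless $\lambda>\ln2$. In that case the classes with $q_i>e^{2\lambda}\pi_i$ have $\pi$-weight at most $2e^{-2\lambda}<e^{-\lambda}$. For all other classes, (10) gives (8) with the factor 2 and the term involving $\ln(1+\bar\epsilon/\pi_i)$ deleted.

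For $M$ equally weighted classes, the deleted term vanishes only if $\bar\epsilon=o(1/M)$. In contrast, $\max_i\epsilon_i=o(1/\ln M)$ already gives

$$\sum_ie^{-r_i(Q)}\le1+o(1)\qquad\text{for every code }Q. \tag{13}$$

Together with (1), this characterizes the attainable overheads up to $o(1)$.

The rate $o(1/\ln M)$ cannot be relaxed. Let class $i$ consist of one source, which emits a string of its own with probability $1-\epsilon$ and a common string otherwise. The obvious estimator has $\epsilon_i\le\epsilon$. The uniform mixture has overhead $(1-\epsilon)\ln M$ in every class, so the sum in (13) equals $M^\epsilon$.

## V. Markov Sources of Unknown Order

For $0\le k<n$, let $\Lambda_k$ consist of all sources

$$P_\theta(\boldsymbol x)=\nu(x_1^k)\prod_{t=k}^{n-1}\theta(x_{t+1}|s_t),\qquad s_t=x_{t-k+1}^t,$$

where both the initial distribution $\nu$ and the transition probabilities are arbitrary. These classes are closed and nested, and they contain the uniform PMF $U$. Put

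$$m=\log_An,\qquad\gamma=\ln\ln n,\qquad\omega=\gamma^{40A},$$

and define three ranges of orders:

$$\mathcal K_1=\{k\le m-\omega\},\quad\mathcal K_2=\{m+\omega\le k\le2m-\omega\},\quad\mathcal K_3=\{k\ge2m+\omega\}.$$

Let $\mathcal K=\mathcal K_1\cup\mathcal K_2$. From now on $A$ is fixed and $n$ is sufficiently large. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in every variable other than $A$ and $n$.

**Theorem 4:**

a) For every code $Q$ there are $q_k>0$ with $\sum_{k\in\mathcal K}q_k\le1$ such that, for every $k\in\mathcal K$ and $\lambda>0$,

$$w_k^*\{\theta:R(Q,\theta)<C_k+\ln(1/q_k)-\lambda\}\le e^{-\lambda}+o(1).$$

b) Every code satisfies

$$\sum_{k\in\mathcal K}e^{-r_k(Q)}+\max_{k\in\mathcal K_3}e^{-r_k(Q)}\le1+o(1).$$

Conversely, any target overheads for which the left side is at most 1 are met, within $o(1)$, by some code.

c) The minimax overhead over all orders $0\le k<n$ is $\ln(2\log_An)+o(1)$.

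Thus each order in $\mathcal K$ needs its own share of the Kraft sum, while all of $\mathcal K_3$ needs only one share. Parts a) and b) leave open $O(\omega)$ orders near $m$ and $2m$. Part c) has no such exception. The convergence that we prove is very slow, and we make no claim about practical block lengths.

The theorem rests on the following result, in which

$$\mu_k=\tfrac12(1-1/A)\,n^2A^{-k}.$$

**Theorem 5:** There is an estimator $\hat k:\mathcal X^n\to\mathcal K\cup\{\infty\}$ such that

$$P_k^*\{\hat k\ne k\}=O(\gamma^{-2})\quad(k\in\mathcal K),\qquad P_k^*\{\hat k\ne\infty\}=O(\gamma^{-2})\quad(k\in\mathcal K_3).$$

Furthermore, $r_k(U)=O(A^{-\omega})$ for $k\in\mathcal K_3$, and

$$C_k=n\ln A-\mu_k\big(1+O(\gamma^{-2})\big)\qquad(k\in\mathcal K_2). \tag{14}$$

There are about $2m$ classes to distinguish. An error bound of $O(\gamma^{-2})$ is therefore far too large for (8), but it suffices for Theorem 3.

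*Proof of Theorem 4:* Choose $k'\in\mathcal K_3$ minimizing $r_{k'}(Q)$. Apply Theorem 3 to $\mathcal K\cup\{k'\}$ with uniform $\pi$, reading the output $\infty$ as $k'$. Then $\bar\epsilon=O(\gamma^{-2})$ and $\kappa_k=O(1/\gamma)$.

For a), divide the weights by $1+\bar\epsilon$ and take $\Delta=\gamma^{-1/2}$. Use (10) with $\lambda-\Delta-\ln(1+\bar\epsilon)$ in place of $\lambda$. If this number is not positive, the claim is trivial.

The inequality in b) follows from (11). The converse follows by mixing the $P_k^*$, $k\in\mathcal K$, with $U$, using the terms on the left side as weights.

Since $|\mathcal K|=2m-O(\omega)$, part b) gives the lower bound in c). The uniform mixture of $U$ and all $P_k^*$ with $k<2m+\omega$ gives the upper bound. □

## VI. Distinguishing the Orders

This section proves Theorem 5 without computing $w_k^*$. For each $k$ we find an explicit PMF $G_k$ under which the error probability is exponentially small, with an exponent much larger than $D(P_k^*\|G_k)$. Inequality (5) then transfers the estimate to $P_k^*$.

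### A. Orders Below $\log_A n$

Let $d_k=(A-1)A^k$, $\Gamma_k=\frac12d_k\ln(n/A^k)$, and $\hat P_k(\boldsymbol x)=\max_{\theta\in\Lambda_k}P_\theta(\boldsymbol x)$.

**Lemma 1:** For $k\in\mathcal K_1$, $P\in\Lambda_k$, and $y\ge0$,

$$\sum_{\boldsymbol x:\,\hat P_k\le e^yU}\hat P_k(\boldsymbol x)\le\exp\Big\{\frac{d_k}2\ln(1+A^{-k}y)+O(d_k\gamma)\Big\}, \tag{15}$$

$$P\{\hat P_k>e^yP\}\le\exp\{-y/2+O(d_k\gamma)\}. \tag{16}$$

**Lemma 2:** For $k\in\mathcal K_1$, we have $C_k\ge\Gamma_k-O(d_k\gamma)$.

The proofs are in Appendices I and II. For a fixed source, van Handel [13] gives a deviation bound of the type (16). Here we need uniformity over $\Lambda_k$. Lemma 2 follows the usual estimation argument, as in [9], [11].

Let $G_k=\hat P_k/Z_k$ be Shtarkov's normalized maximum likelihood PMF [18]. Its redundancy is at most $\ln Z_k$, so $C_k\le\ln Z_k$. By Lemma 2, (15) with $y=n\ln A$, and (4),

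$$\ln Z_k=\Gamma_k+O(d_k\gamma),\qquad D(P_k^*\|G_k)=O(d_k\gamma). \tag{17}$$

Put $k_1=\max\mathcal K_1$ and $y^*=nA^{-\omega/2}$, and define the set of compressible strings

$$\mathcal C=\{\hat P_{k_1}>e^{y^*}U\}.$$

On $\mathcal C$, let $\hat k$ be the largest $j\in\{1,\dots,k_1\}$ that passes the test $\hat P_j>e^{\omega d_j/8}\hat P_{j-1}$. Let $\hat k=0$ if none passes. For $k\in\mathcal K_1$, an error requires one of three events.

1. *Some $j>k$ passes.* Every $P\in\Lambda_k$ satisfies $P\le\hat P_{j-1}$. By (16), this event has probability at most $\sum_j e^{-\omega d_j/16+O(d_j\gamma)}=O(e^{-\omega/20})$ under $P$, and hence under $P_k^*$.

2. *The order $k\ge1$ fails.* We have $\Gamma_k-\Gamma_{k-1}\ge\frac14d_k(\omega-1)\ln2\ge\omega d_k/6$. The $G_k$-probability of failure is therefore at most
$$e^{\omega d_k/8}Z_{k-1}/Z_k\le e^{-\omega d_k/24+O(d_k\gamma)}.$$

3. *The string is outside $\mathcal C$.* Then $\hat P_k\le e^{y^*}U$. Since $A^{-k}y^*\ge1$, (15) and (17) bound the $G_k$-probability by $\exp\{-\frac14\omega d_k\ln A+O(d_k\gamma)\}$.

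Applying (5) and (17) to the last two events gives $P_k^*\{\hat k\ne k\}=O(\gamma/\omega)=O(\gamma^{-2})$.

We also record that $d_{k_1}=O(nA^{-\omega})$ and that $\mu_k\le nA^{-\omega}$ on $\mathcal K_2$. Hence, by (16),

$$U(\mathcal C)\le e^{-y^*/3}\le e^{-2\mu_k}\qquad(k\in\mathcal K_2). \tag{18}$$

### B. Orders Between $\log_A n$ and $2\log_A n$

Let

$$\ell=\lceil A^{\omega/2}\rceil,\qquad\beta=\frac{\ln\ln\ell}{20A}.$$

Then $\ell=n^{o(1)}$, and $\ell$ exceeds every fixed power of $\ln n$. Also $e^{-\beta}=O(\gamma^{-2})$. For $k\in\mathcal K_2$ we have $nA^{-k}=O(\ell^{-2})$ and $\mu_k\ge A^\omega/4$.

Call a time $t\le n$ a *return* if $s_t=s_u$ for some $k\le u\le t-\ell$, and let $N_k$ be the number of returns. Define the blocks $J_j=\{j\ell,\dots,(j+1)\ell-1\}$, and let $B=\lfloor n/\ell\rfloor-3$. Our statistic $F_k$ is the number of blocks among $J_1,\dots,J_B$ that contain a return.

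**Lemma 3:** For $k\in\mathcal K_2$ and $z\ge0$,

$$n\ln A-C_k\le\mu_k(1+O(1/\ell)), \tag{19}$$

$$\ln E_Ue^{-zF_k}\le-\mu_k(1-e^{-z}-O(1/\ell)), \tag{20}$$

$$\ln E_Ue^{N_k/k}\le8\mu_k/k. \tag{21}$$

For $k\in\mathcal K_3$, we have $n\ln A-C_k=O(A^{-\omega})$.

The next lemma is the central step. A Markov source that returns to an old state must either retrace a long stretch of its path or spend entropy, and the entropy per block grows without bound with $\ell$.

**Lemma 4:** For $k\in\mathcal K_2$ and every $\theta\in\Lambda_k$,

$$\beta E_\theta F_k\le H(P_\theta)+\ell^{-1/2}E_\theta N_k.$$

These lemmas are proved in Appendices III and IV.

Fix $k\in\mathcal K_2$, and write $E^*$ for expectation under $P_k^*$. Let $\bar H=\int H(P_\theta)\,dw_k^*$ and $\bar D=D(P_k^*\|U)$. Then $\bar H+\bar D=n\ln A-C_k$. By (6), (19), and (21),

$$E^*N_k\le k\bar D+8\mu_k=O(k\mu_k).$$

Now take $G_k=Ue^{-\beta F_k}/Z_k$, where $Z_k$ is the normalizing constant. Then

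$$0\le D(P_k^*\|G_k)=\bar D+\beta E^*F_k+\ln Z_k. \tag{22}$$

Using (20), (22), Lemma 4, and (19), in that order, we obtain

$$\begin{aligned}\mu_k(1-e^{-\beta}-O(1/\ell))&\le-\ln Z_k\\&\le\bar D+\beta E^*F_k\\&\le n\ln A-C_k+O(k\mu_k/\sqrt\ell)\\&\le\mu_k(1+O(k/\sqrt\ell)).\end{aligned}$$

Both ends of this chain equal $\mu_k(1+O(\gamma^{-2}))$. This proves (14), and it also shows that

$$D(P_k^*\|G_k)=O(\mu_k\gamma^{-2}),\qquad Z_k\ge e^{-1.1\mu_k}. \tag{23}$$

Outside $\mathcal C$, let $\hat k$ be the smallest $j\in\mathcal K_2$ with $F_j\le\mu_j/100$. Let $\hat k=\infty$ if there is none. By (20) with $z=3$ and Markov's inequality,

$$U\{F_j\le\mu_j/100\}\le e^{-0.9\mu_j}. \tag{24}$$

An error requires that $\boldsymbol x\in\mathcal C$, that some $j<k$ meet its threshold, or that $F_k>\mu_k/100$. Since $\mu_j\ge2\mu_k$ for $j<k$, inequalities (18), (23), and (24) yield

$$G_k\{\hat k\ne k\}\le e^{1.1\mu_k}\big(e^{-2\mu_k}+2m\,e^{-1.8\mu_k}+e^{-\beta\mu_k/100}\big)\le e^{-\mu_k/2}.$$

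The last step uses $\beta\to\infty$. By (5) and (23), $P_k^*\{\hat k\ne k\}=O(\gamma^{-2})$.

### C. Orders Above $2\log_A n$

For $k\in\mathcal K_3$, take $G_k=U$. By (4) and Lemma 3,

$$D(P_k^*\|U)\le r_k(U)\le n\ln A-C_k=O(A^{-\omega}).$$

By (18) and (24), $U\{\hat k\ne\infty\}\le\exp(-A^\omega/5)$. Inequality (5) gives $P_k^*\{\hat k\ne\infty\}=O(A^{-\omega})$. This completes the proof of Theorem 5. □

## Appendix I: Proof of Lemma 1

We construct $W\ge0$, depending on $P$, with $\sum W\le1$ and the following property. Whenever $P(\boldsymbol x)>0$ and $T=\ln[\hat P_k(\boldsymbol x)/P(\boldsymbol x)]$,

$$\hat P_k(\boldsymbol x)\le W(\boldsymbol x)\exp\Big\{\frac{d_k}2\ln(1+A^{-k}T)+O(d_k\gamma)\Big\}. \tag{A1}$$

Taking $P=U$ and summing gives (15). Since $\frac12d_k\ln(1+A^{-k}T)\le T/2+O(d_k)$, (A1) also gives $P(\boldsymbol x)\le W(\boldsymbol x)e^{-T/2+O(d_k\gamma)}$, which implies (16).

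Consider a state $s$ from which $\boldsymbol x$ makes $n_s\ge1$ transitions. Let $\hat p$ be their empirical distribution, and let $p$ be the transition distribution of $P$ at $s$. Put $T_s=n_sD(\hat p\|p)$, and put $T_s=0$ for unused states. Then $\sum_sT_s\le T$.

Let $a^*$ maximize $\hat p$, and let $V$ be the power of 2 in $[4A^2\sqrt{n_s},\,8A^2\sqrt{n_s})$. Define

$$\tilde p(a)=V^{-2}\big\lceil V\sqrt{\hat p(a)}\big\rceil^2\qquad(a\ne a^*),$$

and give the remaining mass to $a^*$. For $a\ne a^*$ we have $\tilde p(a)\le1$ and $0\le\tilde p(a)-\hat p(a)\le2\sqrt{\tilde p(a)}/V$. Hence

$$0\le\hat p(a^*)-\tilde p(a^*)\le\frac1{2A\sqrt{n_s}},\qquad\tilde p(a^*)\ge\frac1{2A}.$$

Bounding the divergence by the $\chi^2$ divergence gives

$$n_sD(\hat p\|\tilde p)\le\frac{4An_s}{V^2}+\frac1{2A}\le1.$$

Given $p$, the PMF $\tilde p$ is specified by $a^*$, $V$, and the $A-1$ integers

$$j_a=\big\lceil V\sqrt{\hat p(a)}\big\rceil-\big\lceil V\sqrt{p(a)}\big\rceil.$$

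These satisfy $|j_a|\le8A^2\sqrt n$. Since $\sum_a(\sqrt{\hat p(a)}-\sqrt{p(a)})^2\le D(\hat p\|p)$, they also satisfy $|j_a|\le1+8A^2\sqrt{T_s}$.

Encode $a^*$, $V$, and a flag for unused states uniformly. Encode each $j_a$ with probability proportional to $1/(1+|j_a|)$ on the range $|j_a|\le8A^2\sqrt n$. The description of state $s$ then costs at most $\frac{A-1}2\ln(1+T_s)+O(\gamma)$.

Let $W$ be the mixture, with these description weights, of all validly described sources. Use uniform distributions for the initial state and at unused states. The initial state costs $k\ln A=O(d_k)$, and quantization costs at most $A^k$. Summing over the $A^k$ states and using the concavity of the logarithm proves (A1). □

## Appendix II: Proof of Lemma 2

Take $\nu$ uniform. Draw the $d_k$ free transition probabilities independently and uniformly from the interval of length $\delta=1/(A^2(k+1))$ centered at $1/A$. Every transition probability is then at least $(1-\frac1{2(k+1)})/A$.

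Cut the string into segments of length $k+1$. Given $\theta$ and the earlier segments, each segment begins with a specified state $s$ with probability at least $A^{-k}/2$. Thus $n_s$ stochastically dominates a binomial variable of mean

$$v=\tfrac12\lfloor n/(k+1)\rfloor A^{-k}.$$

By Chebyshev's inequality, $P_\theta\{n_s<v/2\}\le4/v$.

If the chain is continued indefinitely, the symbols following successive visits to $s$ are independent with distribution $\theta(\cdot|s)$. Estimate $\theta(a|s)$ by its frequency in the first $\lceil v/2\rceil$ of these symbols, or by zero if fewer are observed. The mean squared error is at most $6/v$. The Gaussian bound on differential entropy now gives

$$C_k\ge I(\Theta;\boldsymbol X)\ge d_k\big[\ln\delta+\tfrac12\ln v-O(1)\big]=\Gamma_k-O(d_k\gamma).\qquad\square$$

## Appendix III: Proof of Lemma 3

Consider $J$ events of probability $p$, each determined by a subset of a family of independent variables. Call two events adjacent if their subsets meet, and suppose that each has at most $v$ neighbors. We use two bounds on the probability $P_0$ that none of the events occurs.

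- *Local lemma* [21, Lemma 5.1.1]: if $0<y<1$ and $p\le y(1-y)^v$, then $P_0\ge(1-y)^J$.
- *Suen's inequality*, in Janson's form [22]: $P_0\le\exp\{-Jp+\Sigma e^{2pv}\}$, where $\Sigma$ is the sum of the joint probabilities over unordered adjacent pairs.

Counting a repeat by the mismatch at its end is standard in Poisson approximation [19], and the local lemma was applied to repeat-free strings in [20].

For $k\le u<t<n$, define the *fork*

$$\Phi_{ut}=\{s_u=s_t,\ x_{u+1}\ne x_{t+1}\}.$$

Revealing the symbols from left to right shows that $U(\Phi_{ut})=p=(1-1/A)A^{-k}$. The event depends on the windows $I_u$ and $I_t$, where $I_t=[t-k+1,t+1]$. For $k\ge1$ it has at most $v=6kn$ neighbors. There are at most $n^2/2$ forks, and $pn^2/2=\mu_k$.

*Capacity bounds.* A string without forks is the output of a deterministic source in $\Lambda_k$. Hence

$$C_k\ge n\ln A+\ln U\{\text{no fork}\}.$$

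For $k\in\mathcal K_3$, the union bound gives $U\{\text{no fork}\}\ge1-\mu_k\ge1-A^{-\omega}$. For $k\in\mathcal K_2$ we have $pv=O(1/\ell)$, and the local lemma with $y=p/(1-2pv)$ gives (19).

*Proof of (20).* Consider only forks with $t-u\ge\ell$. We first show that two distinct such forks $\Phi_{ut}$ and $\Phi_{u't'}$, with $u\le u'$, have joint probability at most $A^{-2k}$.

If one of their four windows is disjoint from the other three, conditioning on the symbols outside it gives probability $p^2$. Otherwise, since $\ell>2k$, the window $I_u$ meets $I_{u'}$, the window $I_t$ meets $I_{t'}$, and these two unions are disjoint. There are two cases.

- If $t-u=t'-u'$, then $0<t'-t\le k$. The second fork requires $x_{t+1}=x_{u+1}$, so the two are incompatible.
- If the offsets differ, view the $2k$ required equalities as edges between positions. They form two matchings between the two unions. A cycle would alternate between the matchings, and each pair of steps would shift the position by the same nonzero amount. The graph is therefore a forest, and the equalities have probability $A^{-2k}$.

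Consequently, $\Sigma\le n^2vA^{-2k}=O(\mu_k/\ell)$ for any subfamily of these forks.

Let $\alpha_j$ be the expected number of these forks with $t\in J_j$. Then

$$\alpha_j\le p\ell n=O(1/\ell),\qquad\sum_{j=1}^B\alpha_j=\mu_k(1-O(\ell/n)).$$

Retain each block independently with probability $\rho=1-e^{-z}$, a thinning device also used in [22]. Then $E_Ue^{-zF_k}$ is the probability that no retained block contains a return. On that event, none of our forks with $t$ in a retained block occurs. Apply Suen's inequality for each choice of retained blocks and average:

$$E_Ue^{-zF_k}\le e^{O(\mu_k/\ell)}\prod_{j=1}^B\big[1-\rho(1-e^{-\alpha_j})\big]\le e^{-\rho\mu_k+O(\mu_k/\ell)}.$$

*Proof of (21).* Given $x_1^{t-k}$, the time $t$ is a return with probability at most $nA^{-k}$. Let $N^{(a)}$ count the returns in residue class $a$ modulo $k$. Each class contains at most $n/k$ eligible times, so successive conditioning gives

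$$E_Ue^{N^{(a)}}\le\exp\{(e-1)n^2A^{-k}/k\}\le e^{8\mu_k/k}.$$

By convexity, $e^{N_k/k}\le k^{-1}\sum_ae^{N^{(a)}}$, and (21) follows. □

## Appendix IV: Proof of Lemma 4

All expectations are under $P_\theta$. Write $H=H(P_\theta)$, and put

$$b=\tfrac12\ln\ln\ell,\qquad K=b^2e^b=o(\ln\ell).$$

At time $t$ the path uses the *edge* $(s_t,x_{t+1})$, at *cost* $\iota_t=-\ln\theta(x_{t+1}|s_t)$. The expected total cost is at most $H$.

Call a return $t<n$ a *departure* if its edge was not used at any time $u\le t-\ell$. A return $t<n$ that is not a departure is followed by another return. Suppose that $J_j$, with $j\le B$, contains a return $t$. Then either $t,\dots,t+\ell-1$ are all returns, or one of these times is a departure. They all lie in $J_j\cup J_{j+1}$, so

$$F_k\le2N_k/\ell+2F', \tag{A2}$$

where $F'$ counts the blocks among $J_1,\dots,J_{B+1}$ that contain a departure. Every time in these blocks is at most $n-\ell$.

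A departure along a given edge occurs less than $\ell$ steps after the first use of that edge. Hence the departures from any one state occupy at most $2A$ blocks. Also, by the time a departure from $s$ has been made, the path has used two different edges out of $s$.

Let $\eta(s)$ be the expected cost of $\ell$ transitions started from $s$. If $s$ is visited by time $n-\ell$, let $c(s)$ be the actual cost of the $\ell$ transitions following its first visit. We divide the departures into four kinds according to their state $s$, and bound the expected number of blocks containing each kind.

1. *The path uses an edge out of $s$ of probability less than $e^{-b}$.* Each such state adds more than $b$ to the total cost. The expected number of these states is at most $H/b$, so the contribution is at most $2AH/b$.

2. *$\eta(s)>b$.* In each block, stop at the first visit to such a state, if there is one. By the Markov property, the next $\ell$ transitions have conditional expected cost greater than $b$. A transition is counted for at most two blocks, so the contribution is at most $2H/b$.

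3. *$c(s)\le K$.* In each block, stop at the first return $\tau$ to such a state, if there is one. This is a stopping time, because the first visit took place by time $\tau-\ell$ and so $c(s_\tau)$ is already known. With conditional probability at least $e^{-K}$, the next $\ell$ symbols copy those that followed the first visit. In that case $\tau,\dots,\tau+\ell-1$ are all returns. A return is counted for at most two blocks, so the contribution is at most $2e^KEN_k/\ell$.

4. *None of the above.* Then $c(s)>K$, and $s$ lies in the nonrandom set $\mathcal S$ of states that have $\eta(s)\le b$ and at least two edges of probability at least $e^{-b}$. Every transition from a state in $\mathcal S$ costs at least $-\ln(1-e^{-b})\ge e^{-b}$. Therefore
$$\sum_{s\in\mathcal S}P_\theta\{s\text{ is visited by time }n-\ell\}\le e^bH.$$
Given the path up to the first visit to $s\in\mathcal S$, Markov's inequality bounds the probability of $c(s)>K$ by $b/K$. The expected number of states of this kind is thus at most $be^bH/K=H/b$, and the contribution is at most $2AH/b$.

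Adding the four contributions and using (A2) gives

$$EF_k\le\frac{(8A+4)H}{b}+\frac{(2+4e^K)\,EN_k}{\ell}.$$

Multiply by $\beta=b/(10A)$. Since $8A+4\le10A$ and $\beta(2+4e^K)\le\sqrt\ell$ for large $n$, the lemma follows. □
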